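# The number of latent classes of a weakened independence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakened independence model consists of the positive two-way tables on which a chosen set of adjacent $2\times2$ minors vanishes. We ask how many latent classes are needed to reproduce all its tables, and how large their rank can be. Both numbers are at most the least number of independent subtables into which the cells can be partitioned. For every model, we express this partition number as a noncommutative rank and compute it in polynomial time. It equals the number of latent classes if no hole of the model is framed by a rectangle. It equals both the number of latent classes and the rank if there is at most one hole. With two holes the rank can be smaller, and in general computing the rank is equivalent to Edmonds' problem on symbolic matrices.

## 1. Introduction

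When two categorical variables are not independent, one can enlarge the independence model by log-linear terms. One can also assume that independence holds given a hidden variable with $r$ values. The second choice gives the latent class model, whose members are the tables of nonnegative rank at most $r$. For $r\ge3$ this condition is stronger than having rank at most $r$, see [4], and the nonnegative rank is NP-hard to compute [15].

Carlini and Rapallo [3] introduced a class of models of the first kind. A *weakened independence model* is obtained by keeping only some of the adjacent minors that define independence. In their Example 5.3 they notice that two such models consist of tables of rank at most two. These models contain the global and the local maximum of the "100 Swiss Francs Problem", later solved in [16]. The observation suggests a question that we have not found in the literature. *Which weakened independence models lie in the latent class model with $r$ classes, and which lie in the variety of tables of rank at most $r$?*

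It is enough that the cells can be partitioned into $r$ subtables on which the model forces independence. Our main result is a min–max theorem, valid for all models, which identifies the least such $r$ with a rank over a free skew field. We deduce that a partition is the only possible reason for containment in a latent class model, provided that no hole is framed by a rectangle. With at most one hole, it is also the only possible reason for low rank. This last statement fails with two holes. In fact the rank of any symbolic matrix can be encoded in a model without frames. On this class the number of latent classes is computable in polynomial time, while the ordinary rank is as hard as Edmonds' problem [6].

The closest earlier results are of two types. The generic rank of a matrix whose entries are constants or distinct indeterminates is given by a formula of Hartfiel and Loewy [9], and Schrijver [13] proved a matroid version. Those formulas do not evaluate the contribution of a hole, whose parameter multiplies a whole quadrant of the table. On the combinatorial side, minimum partitions of rectilinear regions into contiguous rectangles are well understood [12, 14], and so are biclique partitions of domino-free graphs [2]. Our subtables need not be contiguous, and our incidence graphs may contain dominoes. The main tool we borrow is a theorem of Jaikin-Zapirain [10] on subgroups of free groups.

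Section 2 contains the definitions and some examples. The min–max theorem is proved in Section 3 and applied to latent classes in Section 4. Section 5 deals with the ordinary rank, and Section 6 describes the case that remains open.

## 2. Definitions

Let $X$ and $Y$ have $I$ and $J$ levels, and let $\mathcal B$ be a set of adjacent minors
$$p_{i,j}p_{i+1,j+1}-p_{i,j+1}p_{i+1,j}.$$
We index this minor by $(i,j)$ and picture it as the unit square on its four cells. A minor outside $\mathcal B$ is *missing*. The model $V_{\mathcal B}$ is the set of positive tables on which $\mathcal B$ vanishes. We omit the normalization $\sum p_{i,j}=1$, which does not affect ranks.

The nonnegative rank $\operatorname{rank}_+p$ is the least number of nonnegative rank-one tables with sum $p$. Set
$$\rho(\mathcal B)=\max_{p\in V_{\mathcal B}}\operatorname{rank}p,\qquad \rho_+(\mathcal B)=\max_{p\in V_{\mathcal B}}\operatorname{rank}_+p .$$
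Thus $V_{\mathcal B}$ lies in the latent class model with $r$ classes exactly when $r\ge\rho_+(\mathcal B)$.

**Definition 2.1.** A nonempty set of cells $R\times C$ is a *block* if the rectangle $[\min R,\max R]\times[\min C,\max C]$ contains no missing minor. The *partition number* $\pi(\mathcal B)$ is the least number of blocks that partition the set of all cells.

Equivalently, $R\times C$ is a block if every $p\in V_{\mathcal B}$ has rank one on it. Indeed, suppose that a missing minor $(k,l)$ lies in the rectangle. The table equal to $2$ for $i>k$, $j>l$ and to $1$ elsewhere belongs to $V_{\mathcal B}$, and has rank two on $R\times C$. Writing a table as the sum of its restrictions to the blocks of a partition, we get
$$\rho(\mathcal B)\le\rho_+(\mathcal B)\le\pi(\mathcal B).\tag{2.1}$$

**Example 2.2.** In a $7\times7$ table, let $\mathcal B$ consist of the minors inside the four $3\times3$ corners. The corners, the middle row and the rest of the middle column form six blocks. The last one is not contiguous. Every table of this model is therefore singular.

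As in [3], let $G_{\mathcal B}$ be the plane graph whose vertices are the cells and whose edges are the sides of the squares in $\mathcal B$. Its maximal horizontal paths are the MCRs (maximal connected row components), and its maximal vertical paths are the MCCs. We count an isolated cell both as an MCR and as an MCC. Write $\mathcal H$ for the set of MCRs and $\mathcal V$ for the set of MCCs.

**Definition 2.3.** A *hole* is a bounded face of $G_{\mathcal B}$ that is not a square of $\mathcal B$. A *frame* is a rectangle whose boundary lies in $G_{\mathcal B}$ and which contains a missing minor.

A *strip* is a maximal vertical sequence of consecutive squares of $\mathcal B$. It has a left MCC, a right MCC and an interval of rows. Each horizontal edge of $G_{\mathcal B}$ lies in exactly one strip, so two strips between the same columns have disjoint row intervals. Let $\mathcal E$ be the set of strips, and let $\Gamma$ be the multigraph with vertex set $\mathcal V$ and edge set $\mathcal E$.

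**Remark 2.4.** The number of holes is the cycle rank of $\Gamma$. By Euler's formula, the cycle rank of $G_{\mathcal B}$ is $|\mathcal B|$ plus the number of holes. Contracting the MCCs preserves the cycle rank, and turns a strip of $s$ squares into $s+1$ parallel edges. The same statement holds with rows and columns exchanged.

## 3. The partition number

We need tables with noncommuting entries. Let $\Bbbk$ be a division ring with $\mathbb R$ in its center. A *$\mathcal B$-table over $\Bbbk$* is an array of nonzero elements such that
$$p_{i+1,j+1}=p_{i+1,j}\,p_{i,j}^{-1}\,p_{i,j+1}\qquad\text{for all }(i,j)\in\mathcal B.\tag{3.1}$$
This says that the ratio $p_{i,j}^{-1}p_{i,j+1}$ along a horizontal edge depends only on the strip of that edge. The condition is preserved if an MCR is multiplied on the left, or an MCC on the right, by a nonzero element.

**Definition 3.1.** The *unfolded table* $K(p)$ is the $\mathcal H\times\mathcal V$ matrix whose $(h,v)$ entry is $p_{i,j}$ if $h$ and $v$ meet at $(i,j)$, and $0$ if they do not meet. A *section* of $p$ is an $I\times J$ submatrix of $K(p)$ obtained by choosing one MCR in each row and one MCC in each column.

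A section equals the entrywise product $1_S\circ p$, where $S$ is the set of cells whose MCR and MCC are both chosen.

**Lemma 3.2.** *Let $p$ be a $\mathcal B$-table over $\Bbbk$. Let $m_1,\dots,m_r$ be real arrays of rank at most one, each supported on a block, and put $m=\sum m_k$. Then $m\circ p$ has rank at most $r$, and so has $m\circ1_S\circ p$ for every section $1_S\circ p$. In particular, $p$ and its sections have rank at most $\pi(\mathcal B)$.*

*Proof.* By (3.1), $p_{i,j}=a_ib_j$ on each block. Hence $m_k\circ p$ has rank at most one.

If a block has at least two rows and two columns, each of its rows lies in one MCR and each of its columns in one MCC. So $S$ meets it in a product set. This is trivially true for the other blocks. Thus $m_k\circ1_S$ has rank at most one, and the first argument applies to it.

For the last assertion, take the indicator arrays of a partition. ∎

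Let $F$ be the free group on the alphabet $\mathcal V\sqcup\mathcal E$. Let $\mathbb D$ be the universal division ring of fractions of $\mathbb R[F]$, that is, the free skew field on this alphabet [5]. For matrices over $\mathbb Q[F]$, the rank is unchanged if $\mathbb R$ is replaced by $\mathbb Q$ in this definition [10, Section 2.5].

Suppose that an MCR $h$ meets, from left to right, the MCCs $v_0,\dots,v_l$, and passes through the strips $e_1,\dots,e_l$. Its *word* is
$$w_h=v_0e_1v_1\cdots e_lv_l .$$

**Definition 3.3.** The *free table* $P$ has in the cell $h\cap v_k$ the prefix $v_0e_1\cdots v_{k-1}e_k$ of $w_h$. For $k=0$ the entry is $1$.

The ratio of $P$ across a strip $e$ with left MCC $v$ is $ve$. Hence $P$ is a $\mathcal B$-table over $\mathbb D$.

The *Fox vector* of $w\in F$ is the row $(\partial_aw)_a$ over $\mathbb Q[F]$, indexed by the letters, defined by $w-1=\sum_a(\partial_aw)(a-1)$. If $w$ involves no inverses, $\partial_aw$ is the sum of the prefixes that precede the occurrences of $a$.

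**Theorem 3.4** (Jaikin-Zapirain [10]). *If the Fox vectors of finitely many elements of $F$ span a left $\mathbb D$-space of dimension $r$, then these elements lie in a subgroup of rank $r$.*

The subgroup is the $L^2$-closure of the subgroup generated by the given elements. It exists by [10, Theorem 1.1], and by definition its Fox vectors span the same space. It has the least rank among the subgroups containing the elements (see the statement following [10, Corollary 1.5]). It is therefore compressed, and by [10, Corollary 1.2] the Fox vectors of a basis are independent.

Such a subgroup need not respect the geometry of the table. The next proposition shows that it nevertheless yields a partition with no loss. For a set of rows $R$ and a set of columns $C$, let $K_{R,C}$ be the submatrix of $K(P)$ on all the MCRs in $R$ and all the MCCs in $C$.

**Proposition 3.5.** *The set $R\times C$ can be partitioned into at most $\operatorname{rank}K_{R,C}$ blocks.*

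*Proof.* We may assume that $R$ and $C$ are nonempty. Let $n$ be the number of MCCs in columns outside $C$. Consider the family consisting of these $n$ letters, all the letters of $\mathcal E$, and the words $w_h$ of the MCRs in $R$. The Fox vector of a letter is a unit vector, and $\partial_vw_h$ is the $(h,v)$ entry of $K(P)$. By Theorem 3.4, the family lies in a subgroup $L$ with
$$\operatorname{rank}L=n+|\mathcal E|+\operatorname{rank}K_{R,C}.\tag{3.2}$$

*Cutting the words.* Take the Schreier graph of the right cosets of $L$, with base vertex $o=L$. Each vertex has exactly one outgoing and one incoming arc with any given label. Every word of the family labels a closed directed path at $o$. Let $\Sigma$ be the union of these paths, and let $d(\sigma)\ge1$ be the outdegree of a vertex $\sigma$ in $\Sigma$. The fundamental group of $\Sigma$ is a free factor of $L$. Counting arcs and vertices gives
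$$d(o)+\sum_{\sigma\ne o}\bigl(d(\sigma)-1\bigr)\le\operatorname{rank}L.\tag{3.3}$$
Cut each word wherever its path visits $o$, and call the resulting words *pieces*. We claim that the number of distinct pieces is at most the left side of (3.3).

*Counting the pieces.* No piece is a proper prefix of another. So the pieces are the leaves of the tree of their prefixes, and their number is at most
$$d(o)+\sum_u\bigl(c(u)-1\bigr).$$
Here $u$ runs over the nonempty proper prefixes of pieces, and $c(u)$ counts the letters $a$ such that $ua$ is a prefix of a piece.

Suppose $c(u)\ge2$. A strip is always followed by its right MCC, so $u$ ends with an MCC $v$. The letters that extend $u$ are strips with left MCC $v$, and they are ordered from top to bottom. Let $\sigma\neq o$ be the vertex reached by $u$. For each of these strips $e$ except the lowest, assign to the pair $(u,e)$ the arc labelled $e$ that leaves $\sigma$.

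At most $d(\sigma)-1$ arcs leaving $\sigma$ are ever assigned. Indeed, among those labelled by strips with a given left MCC, the lowest is never assigned. It remains to show that the assigned arc determines $u$.

Let $e'$ be a strip below $e$ that also extends $u$. The words $ue$ and $ue'$ occur in MCRs of some rows $i$ and $i'$. If $i^*$ is the last row of $e$, then $i\le i^*<i'$. Every strip occurring in $u$ contains the rows $i$ and $i'$, and hence the row $i^*$. We can now read $u$ backwards:

- its last letter is the left MCC of $e$;
- the letter before an MCC is the unique strip that has it as right MCC and contains the row $i^*$;
- the letter before a strip is its left MCC.

Follow the incoming arcs with these labels, starting at $\sigma$. The word $u$ is complete when we first reach $o$. This procedure uses only $\sigma$ and $e$, which proves the claim.

*Forming the blocks.* The $n+|\mathcal E|$ letters listed at the start are pieces. By (3.2) there are at most $\operatorname{rank}K_{R,C}$ others. Each cell of $R\times C$ corresponds to one letter of one word $w_h$, and so belongs to one occurrence of one of these other pieces.

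For a fixed piece, the cells of all its occurrences form a set $R'\times C'$, where $C'$ is an interval and $R'$ lies in the row interval of every strip of the piece. This set is a block. The nonempty intersections of these blocks with $R\times C$ form the required partition. ∎

The count above resembles the classical bound on the number of intervals in a first-return map of an interval exchange. We now choose $R$ and $C$ by matroid intersection, following the idea of [13].

**Theorem 3.6.** *For every $\mathcal B$, the partition number $\pi(\mathcal B)$ is the largest rank of a section of the free table. It can be computed in deterministic time polynomial in $I$ and $J$.*

*Proof.* Let $\tau$ be this largest rank. Lemma 3.2 gives $\tau\le\pi(\mathcal B)$.

Put $K=K(P)$ and consider two matroids on $\mathcal H\sqcup\mathcal V$. The first is the column matroid of $[\,\mathrm{Id}\mid K\,]$. For $U\subseteq\mathcal H$ and $W\subseteq\mathcal V$, the rank of $U\cup W$ in it is $|U|+\operatorname{rank}K[\mathcal H\setminus U,W]$. In the second, a set is independent if it omits at least one MCR of each row and contains at most one MCC of each column.

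The largest common independent set has size $|\mathcal H|-I+\tau$. To reach this size, take a section of rank $\tau$, the MCRs that it does not use, and $\tau$ independent columns of it. Conversely, let $U\cup W$ be independent in both matroids, with $|\mathcal H\setminus U|=I+s$. Delete $s$ rows of $K[\mathcal H\setminus U,W]$ so as to leave one MCR in each row of the table. The result is a submatrix of a section and has rank at least $|W|-s$. Hence $|W|\le\tau+s$, as required.

By the matroid intersection theorem [7], there is a set $U\cup W$ whose rank in the first matroid, plus the rank of its complement in the second, is $|\mathcal H|-I+\tau$. Let $R$ be the set of rows with no MCR in $U$, and $C$ the set of columns with all their MCCs in $W$. The second rank is $|\mathcal H\setminus U|-|R|+J-|C|$. Therefore
$$\tau=(I-|R|)+(J-|C|)+\operatorname{rank}K[\mathcal H\setminus U,W]\ge(I-|R|)+(J-|C|)+\operatorname{rank}K_{R,C}.$$
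Take as blocks the rows outside $R$, the sets $R\times\{j\}$ for $j\notin C$, and the blocks of Proposition 3.5. This gives $\pi(\mathcal B)\le\tau$.

The matroid intersection algorithm needs only the ranks of polynomially many submatrices of $K$, whose entries are words of length less than $2J$. An entry $a+bc$ can be replaced, using one new row and column, by
$$\begin{pmatrix}a&b\\-c&1\end{pmatrix}.\tag{3.4}$$
This is Higman's linearization, and it raises the rank by one. After polynomially many such steps all entries have degree at most one. The rank over $\mathbb D$ is then computable in polynomial time by [8, Theorem 1.18 and Remark 1.19]. ∎

## 4. Latent class models

We return to real tables. Take $p\in V_{\mathcal B}$ and a section of it. Multiply the unchosen MCRs and MCCs by $\varepsilon$, and let $\varepsilon\to0$. The table stays in the model and tends to the section. The tables of rank at most $r$ form a closed set, and by compactness so do those of nonnegative rank at most $r$. Hence
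$$\operatorname{rank}(1_S\circ p)\le\rho(\mathcal B),\qquad\operatorname{rank}_+(1_S\circ p)\le\rho_+(\mathcal B).\tag{4.1}$$

**Theorem 4.1.** *If $\mathcal B$ has no frame, then $\rho_+(\mathcal B)=\pi(\mathcal B)$, whatever the number of holes.*

*Proof.* By Theorem 3.6, some section $1_S\circ P$ has rank $\pi(\mathcal B)$. Apply (4.1) to the constant table to write $1_S=m_1+\dots+m_r$, with $r\le\rho_+(\mathcal B)$ and each $m_k$ nonnegative of rank one.

The support of $m_k$ is a product set contained in $S$. Two cells of $S$ in the same row lie in the same MCR, and likewise for columns. So if the support has at least two rows and two columns, the boundary of the rectangle that it spans lies in $G_{\mathcal B}$. Since there is no frame, the support is a block. A support within one row or column is always a block. Lemma 3.2 now gives $\pi(\mathcal B)\le r$, and (2.1) completes the proof. ∎

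**Theorem 4.2.** *If $\mathcal B$ has at most one hole, then $\rho(\mathcal B)=\rho_+(\mathcal B)=\pi(\mathcal B)$.*

*Proof.* By Remark 2.4, a spanning forest of $\Gamma$ omits at most one strip. Multiply the MCCs of $P$ on the right so that the ratios across the strips of the forest become $1$. Then multiply the MCRs on the left so that their first entries become $1$. The ranks of the sections do not change. Every entry is now $1$ or $g$, where $g$ is the ratio across the omitted strip, if there is one.

Some section has rank $\pi(\mathcal B)$ over the commutative field $\mathbb R(g)$. It has a nonzero minor of that order, which is a polynomial in $g$. Replace $g$ by a positive real number that is not a root of this polynomial. We obtain a table of $V_{\mathcal B}$ with a section of rank at least $\pi(\mathcal B)$. Now apply (4.1) and (2.1). ∎

**Example 4.3.** The $4\times4$ model fitted to the cholesterol data in [3, Example 5.2] misses the minors $(1,1)$, $(2,3)$ and $(3,3)$. The last column, the set $\{1\}\times\{1,2,3\}$ and the set $\{2,3,4\}\times\{1,2,3\}$ are blocks. The constant table has a section supported on $\{(1,1)\}\cup\{2,3\}^2\cup\{(4,4)\}$, of rank three. So this model needs exactly three latent classes.

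In the definition of $\rho_+$, the law of the hidden variable given $(X,Y)$ may depend on the table. If it is not allowed to, no hypothesis on $\mathcal B$ is needed.

**Proposition 4.4.** *Let $Z$ be a possibly randomized statistic of $(X,Y)$ such that $X$ and $Y$ are independent given $Z$ under every $p\in V_{\mathcal B}$. The least possible number of values of $Z$ is $\pi(\mathcal B)$, and it is attained without randomization.*

*Proof.* The index of the block containing $(X,Y)$ in a partition is such a statistic. Conversely, let $m_k(i,j)=\Pr(Z=k\mid X=i,Y=j)$. Then $m_k\circ p$ has rank at most one for every $p\in V_{\mathcal B}$. The constant table shows that $m_k$ has rank at most one. Dividing by $m_k$, we see that every $p$ has rank one on the support of $m_k$, which is thus a block if nonempty. The $m_k$ sum to the all-ones array, so Lemma 3.2 and Theorem 3.6 give the bound. ∎

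Finally, the three numbers in (2.1) are never far apart.

**Proposition 4.5.** *For every $\mathcal B$ we have $\pi(\mathcal B)\le(\rho(\mathcal B)+1)^2/4$. Moreover, $\rho(\mathcal B)\le2$ if and only if all the missing minors have the same row index, or all have the same column index.*

*Proof.* Choose a largest set of missing minors with distinct row indices and distinct column indices, and let $\nu$ be its size. Let $\ell_{i,j}$ count the chosen minors $(k,l)$ with $k<i$ and $l<j$. The matrix $\ell$ has rank $\nu$. The table $(e^{\varepsilon\ell_{i,j}})$ lies in $V_{\mathcal B}$, and its first row and column consist of ones. The Schur complement of its first entry has entries $\varepsilon\ell_{i,j}+O(\varepsilon^2)$. Hence $\rho(\mathcal B)\ge\nu+1$.

By König's theorem, the missing minors are covered by $a$ row indices and $b$ column indices with $a+b=\nu$. Cutting along these lines gives $(a+1)(b+1)\le(\nu+2)^2/4$ blocks. Both assertions follow. ∎

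For $4\times4$ tables, this lists all the weakened independence models inside the rank-two model of the Swiss Francs Problem.

## 5. Ordinary rank and a counterexample

We now construct models without frames whose rank records the solutions of a prescribed linear system. We first reduce the task to a question about incidence matrices.

A *shape* is a subset $\Omega$ of an $m\times n$ array. Its *runs* are its maximal horizontal and vertical sequences of consecutive cells. A *weighting* assigns a nonzero $q_{i,j}\in\Bbbk$ to each cell of $\Omega$, subject to (3.1) on every $2\times2$ square contained in $\Omega$. Define $K(q)$ as in Definition 3.1, with runs in place of MCRs and MCCs.

Let $N=\max(m,n,2)$, and replace each cell of the array by an $N\times N$ patch. Let $\mathcal B_\Omega$ consist of the adjacent minors whose four cells all lie over $\Omega$, or all lie in one patch.

**Lemma 5.1.** *Put $s=mn-|\Omega|$. Then $\rho(\mathcal B_\Omega)$ is the maximum of $s+\operatorname{rank}K(q)$ over the positive real weightings. For every weighting over any $\Bbbk$ we have $\pi(\mathcal B_\Omega)\ge s+\operatorname{rank}K(q)$.*

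*Proof.* Regard each cell outside $\Omega$ as a horizontal and a vertical run, with weight $1$. This replaces $K(q)$ by $K'=K(q)\oplus\mathrm{Id}_s$.

Choose positive vectors $\alpha_h,\beta_v\in\mathbb R^N$ for the runs. Fill the patch over $(i,j)=h\cap v$ with $q_{i,j}\alpha_h\beta_v^t$. The result is a $\mathcal B_\Omega$-table. It equals $AK'B^t$, where column $h$ of $A$ is $\alpha_h$ placed in the $N$ rows over $h$, and $B$ is defined likewise. Each line of the array contains at most $N$ runs, so $A$ and $B$ can be chosen injective. The table then has the same rank as $K'$, and Lemma 3.2 gives the bound on $\pi$.

Conversely, a table of $V_{\mathcal B_\Omega}$ has rank one over each run and over each $2\times2$ square of $\Omega$. It therefore has the form $AK'B^t$, with $q$ given by the top left entries of the patches. ∎

Call two horizontal runs in consecutive rows a *contact* if they have a common column. By (3.1), $\lambda=q_{i+1,j}q_{i,j}^{-1}$ is constant along a contact, and any nonzero values of these $\lambda$ come from a weighting. Rescaling the horizontal runs, we may take $\lambda=1$ on a spanning forest of the graph of contacts. By the row version of Remark 2.4, the cycle rank of this graph is the number of holes of $\mathcal B_\Omega$.

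Given a vector $y$ indexed by the vertical runs, put $z_{i,j}=q_{i,j}y_v$ for $(i,j)\in v$. This identifies $\ker K(q)$ with the space of arrays $z$ on $\Omega$ such that
$$z\text{ sums to zero on each horizontal run},\qquad z_{i+1,j}=\lambda z_{i,j}\text{ along each contact}.\tag{5.1}$$

We read (5.1) from top to bottom as a computation. A *program* acts on a cyclic list of elements of $\Bbbk$, initially $(0)$, by the following instructions.

- *Copy* an entry next to itself.
- *Insert* a new entry with an arbitrary value.
- *Drop* an entry, leaving at least one.
- *Fuse* two neighbors: require them to be equal, and keep one.
- *Move* a nonempty segment to any position, possibly its own, applying to all its entries one map $\varphi(f)=\theta f+c$.

Each move has its own prescribed *slope* $\theta\neq0$, while its translation $c$ is arbitrary. An *execution* is a choice of the inserted values and the translations that satisfies all the fusions. The executions form a right vector space over $\Bbbk$.

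**Lemma 5.2.** *From a program one can construct in polynomial time an integer $M$ and a set $\mathcal B$, with no frame and with one hole for each move, such that:*

1. *$M-\rho(\mathcal B)$ is the least dimension of the space of real executions, over all positive slopes;*
2. *for any slopes in any $\Bbbk$, the space of executions has dimension at least $M-\pi(\mathcal B)$.*

*Proof.* We build a shape $\Omega$ row by row, starting from one cell. A list $(f_1,\dots,f_s)$ is encoded by a run carrying
$$z=(f_2-f_1,\dots,f_s-f_{s-1},f_1-f_s).$$
Suppose that the current row is the single run $[a,b]$. With $\lambda=1$, conditions (5.1) give the following effects.

| Next row | List encoded by it | Effect |
|---|---|---|
| $[a+1,b+1]$ | $(f_2,\dots,f_s,f_1)$ | rotation |
| $[a-1,b]$ | $(f_1,f_1,f_2,\dots,f_s)$ | copy |
| $[a+1,b+2]$ | $(f_2,\dots,f_s,f_1,u)$, with $u$ arbitrary | insert |
| $[a+2,b+1]$ | $(f_3,\dots,f_s,f_1)$ | drop |
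| $[a+1,b]$ | $(f_2,\dots,f_s)$, with $f_1=f_2$ required | fuse |

Rotations let us apply these instructions anywhere in the list.

A move takes a cyclic list $(T_1,T_2,T_3)$ to $(\varphi T_1,T_3,T_2)$, where the segments $T_2$ and $T_3$ may be empty. Let $f$ be the first entry of $T_1$, and put
$$l=|T_1|,\qquad r=|T_2|+|T_3|+2,\qquad k=r+|T_2|+1 .$$
First form $(T_1,w,w,T_2,u,T_3)$ with new entries $w$ and $u$. Number the columns so that its run is $[-l,r]$. The difference $w-w$ is then in column $0$. For $t=0,\dots,k$, append a row with the two runs
$$[-l,\,t-1]\qquad\text{and}\qquad[t+1,\,t+r].$$
Then append the single run $[-l,k+r]$. These rows create exactly one cycle of contacts. Put $\lambda=\theta$ on the contact between the last left run and the closing row.

The row $t=0$ forces $w=f$. Its two runs then encode $(T_1)$ and $(w,T_2,u,T_3)$. Each further split row appends a zero to the left run and rotates the right one. At $t=k$ the right run encodes $(u,T_3,w,T_2)$. In the closing row the entry in column $k$ is forced to be zero. This row therefore encodes
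$$(\varphi T_1,u,\dots,u,T_3,w,T_2),\qquad\text{where }\varphi(x)=\theta(x-f)+u .$$
Since $u$ is arbitrary, so is the translation of $\varphi$. Dropping $w$ and the copies of $u$ completes the move.

At each step an entry is retained, so the differences determine the new list. Hence the solutions of (5.1) correspond bijectively and linearly to the executions. The contacts that carry no slope form a spanning forest, so every weighting is of this form up to rescaling. Both assertions now follow from Lemma 5.1, with $\mathcal B=\mathcal B_\Omega$ and $M$ equal to $mn-|\Omega|$ plus the number of vertical runs.

It remains to exclude frames. A frame would project to a rectangle with boundary in $\Omega$ that is not contained in $\Omega$. In some row its vertical sides would lie in the two different runs of a move. No left run has a contact with a right run, so the horizontal sides would lie above and below all $k+1$ split rows. The right side would then meet both $[1,r]$ and $[k+1,k+r]$. This is impossible because $k\ge r$. ∎

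Two moves suffice to exchange neighboring entries, provided that their slopes commute. Agol and Dunfield [1] found a related failure of commutative coefficients for a sutured handlebody of genus two. It suggested looking at two holes.

**Lemma 5.3.** *There is a sequence of instructions with two moves, of slopes $\xi$ and $\eta$, that has the following property when $\xi\ne1$. On neighbors $(a,b)$ it has exactly one execution, and it replaces them by $(b',a)$, where*
$$\xi\eta\,(b'-a)=\eta\xi\,(b-a).$$

*Proof.* Using new entries $a',b',c$ and copies, replace $(a,b)$ by
$$(b',\ b',\ a,\ [\,a,\ b,\ a',\ c\,],\ c,\ a').$$
Move the bracketed segment to its own position, with a map $\varphi$ of slope $\xi$. Fuse $a$ with $\varphi a$, drop the result, and copy $\varphi a'$. We obtain
$$(b',\ [\,b',\ \varphi b,\ \varphi a'\,],\ \varphi a',\ \varphi c,\ c,\ a').$$
Move the bracketed segment between $c$ and $a'$, with a map $\psi$ of slope $\eta$:
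$$(b',\ \varphi a',\ \varphi c,\ c,\ \psi b',\ \psi\varphi b,\ \psi\varphi a',\ a').$$
Fuse $c$ with $\psi b'$ and drop the result. Do the same with $\varphi c$ and $\psi\varphi b$. Finally fuse the last three entries, which leaves $(b',a')$. The conditions imposed are
$$\varphi a=a,\qquad\varphi a'=a',\qquad\psi a'=a',\qquad c=\psi b',\qquad\varphi\psi b'=\psi\varphi b .$$
Since $\xi\ne1$, the first two give $a'=a$. Both maps then fix $a$, which determines their translations. The last condition is the stated relation. It determines $b'$, and hence $c$. ∎

We can now show that Theorem 4.2 is sharp.

**Theorem 5.4.** *There is a set $\mathcal B$ with two holes and no frame such that $\rho(\mathcal B)<\rho_+(\mathcal B)$.*

*Proof.* Insert an entry $b$ and copy it, to get $(0,b,b)$. Apply Lemma 5.3 to get $(b',0,b)$. Then fuse $b$ and $b'$, which are neighbors in the cyclic list.

For real slopes with $\xi\neq1$ we have $b'=b$, so the executions have dimension one. The dimension cannot be smaller at $\xi=1$, by semicontinuity. Over the quaternions, with $\xi=\mathbf i$ and $\eta=\mathbf j$, we have $b'=-b$, so the dimension is zero.

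Lemma 5.2 gives $\rho(\mathcal B)=M-1$ and $\pi(\mathcal B)\ge M$. By Theorem 4.1, $\rho_+(\mathcal B)=\pi(\mathcal B)$. ∎

*Edmonds' problem* [6] asks for the rank of $A(t)=A_0+t_1A_1+\dots+t_sA_s$, where the $A_k$ are integer matrices and the $t_k$ are commuting indeterminates. Random substitution solves it efficiently. A deterministic polynomial algorithm would imply superpolynomial Boolean or arithmetic lower bounds [11].

**Theorem 5.5.** *Computing $\rho(\mathcal B)$ is equivalent to Edmonds' problem under deterministic polynomial-time reductions. This remains true for sets $\mathcal B$ without frames.*

*Proof.* Up to scaling rows and columns, the tables of $V_{\mathcal B}$ are $p_{i,j}=\prod\theta_{k,l}$. The product runs over the missing minors with $k<i$ and $l<j$, and the $\theta_{k,l}$ are arbitrary positive numbers. So $\rho(\mathcal B)$ is the generic rank of a matrix of monomials, and (3.4) reduces it to Edmonds' problem.

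For the converse we write a program. The minimum in Lemma 5.2(1) is attained on a dense open set of slopes, so we may assume that no slope equals $1$. By Lemma 5.3 we can then permute a real list at will, without changing the space of executions.

Consider any finite system of equations $f=f'$ and $\varphi_k(f)=f'$. Here $f$ and $f'$ are unknowns or $0$, and each affine map $\varphi_k$ has its own slope and an unknown translation. Insert all the unknowns. For each $k$, gather copies of the arguments of $\varphi_k$, move them together, and fuse the results with copies of the right-hand sides. Impose the equations $f=f'$ by fusing copies. The executions of this program are the solutions of the system.

Such systems express the two operations that we need.

- *Multiplication.* The equations $\varphi_k(0)=0$ and $\varphi_k(y_j)=y_{j,k}$, with slope $t_k$, say that $y_{j,k}=t_ky_j$ for all $j$.
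- *Addition.* Take two new maps with $\varphi(f)=\xi f+c$ and $\psi(f)=\eta f$, the latter enforced by $\psi(0)=0$. With auxiliary unknowns for the intermediate values, require $\varphi\psi(0)=\psi\varphi(a)$ and $\varphi\psi(b)=\psi\varphi(d)$. These say that $\xi\eta\,a=(1-\eta)c=\xi\eta\,(d-b)$. So they force $d=a+b$, and they determine $c$ and the auxiliary unknowns.

Let $A(t)$ have $n$ columns. In the system $A(t)y=0$, carry the negative terms to the other side and produce the integer coefficients by repeated doubling and addition. We obtain a program of polynomial length whose space of executions is isomorphic to $\ker A(t)$. Lemma 5.2 gives a set $\mathcal B$ without frames such that
$$\operatorname{rank}A(t)=\rho(\mathcal B)-M+n. \qquad∎$$

## 6. Final remarks and future work

For models without frames, and for models with at most one hole, the number of latent classes is the partition number and is computable in polynomial time. The ordinary rank agrees with it up to one hole. Beyond that, identities between commuting parameters can lower the rank without lowering the number of classes.

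We have not determined $\rho_+(\mathcal B)$ when $\mathcal B$ has a frame and at least two holes. In that case a rank-one summand may be supported around a hole, and the proof of Theorem 4.1 does not apply. Theorem 3.6 and Propositions 4.4 and 4.5 still hold, and we know of no model with $\rho_+(\mathcal B)<\pi(\mathcal B)$. The table in Theorem 5.4 is very large, and it would also be useful to find the smallest format in which the rank and the number of latent classes differ.

## References

1. I. Agol and N. Dunfield. Certifying the Thurston norm via $SL(2,\mathbb C)$-twisted homology. arXiv:1501.02136.
2. J. Amilhastre, M. C. Vilarem and P. Janssen. Complexity of minimum biclique cover and minimum biclique decomposition for bipartite domino-free graphs. *Discrete Appl. Math.* 86 (1998).
3. E. Carlini and F. Rapallo. A class of statistical models to weaken independence in two-way contingency tables. arXiv:0803.1582.
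4. J. E. Cohen and U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* 190 (1993).
5. P. M. Cohn. *Skew Fields: Theory of General Division Rings.* Cambridge University Press, 1995.
6. J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B (1967).
7. J. Edmonds. Matroid intersection. *Ann. Discrete Math.* 4 (1979).
8. A. Garg, L. Gurvits, R. Oliveira and A. Wigderson. Operator scaling: theory and applications. *Found. Comput. Math.* 20 (2020). Numbering as in arXiv:1511.03730.
9. D. J. Hartfiel and R. Loewy. A determinantal version of the Frobenius–König theorem. *Linear Multilinear Algebra* 16 (1984).
10. A. Jaikin-Zapirain. Free groups are $L^2$-subgroup rigid. arXiv:2403.09515, version of February 2026.
11. V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity* 13 (2004).
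12. T. Kalinowski. A dual of the rectangle-segmentation problem for binary matrices. *Electron. J. Combin.* 16 (2009), R89.
13. A. Schrijver. Matroids and linking systems. *J. Combin. Theory Ser. B* 26 (1979).
14. V. Soltan and A. Gorpinevich. Minimum dissection of a rectilinear polygon with arbitrary holes into rectangles. *Discrete Comput. Geom.* 9 (1993).
15. S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20 (2009).
16. M. Zhu, G. Jiang and S. Gao. Solving the 100 Swiss Francs problem. *Math. Comput. Sci.* 5 (2011).
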